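# Risk contributions under totally positive copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-risk (VaR) contributions are the means of the losses conditional on their total, and this conditional distribution is the target of the Metropolis–Hastings (MH) estimator of Koike and Minami (2019). Their guideline for choosing a proposal expects the target to be unimodal and light-tailed whenever the losses are positively dependent. We ask what positive dependence guarantees when nothing else is known about the copula. Both expectations fail literally, but each has a substitute that holds uniformly over totally positive (MTP$_2$) copulas, in every fixed dimension and at every level. The target satisfies an isoperimetric inequality and gives definite mass to each neighbourhood of the comonotonic allocation. If the marginal densities are $O(|x|^{-\alpha-1})$, its tail is $O(r^{-2\alpha-1})$, and this exponent is sharp. Consequently, VaR contributions are bounded over the whole class, even for losses with infinite mean. For pure losses, the spectral gap of random walk MH is at least polynomial in its step size and its least acceptance probability. These uniform bounds on the target fail for conditionally increasing copulas.

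**Keywords:** Value-at-risk; VaR contributions; Copulas; Total positivity; Isoperimetric inequality; Metropolis–Hastings algorithm

**JEL Classification:** C58, C63

## 1. Introduction

When the capital for a total loss $S=X_1+\dots+X_d$ is set at $v=\mathrm{VaR}_p(S)$, the Euler principle charges the $j$th exposure with $\mathbb E[X_j\mid S=v]$; see Tasche (2001). Koike and Minami (2019) estimate these VaR contributions by running the MH algorithm on the law $\pi_v$ of $X$ given $S=v$. From their experiments they draw a guideline: under positive dependence, $\pi_v$ is likely to be unimodal and light-tailed, so that simple proposals should suffice. The guideline matters because a chain that misses a mode can still show good diagnostics.

Several later results bear on this issue. Koike and Hofert (2021) show that $\pi_v$ inherits convex unimodality and tail behavior from the joint density. These are assumptions on the shape of that density, and their constants depend on the model. Goldys and Nendel (2026) prove that positive regression dependence makes $S$ absolutely continuous, and Madiman et al. (2025) prove a conditional entropy power inequality under total positivity. These two results limit how much a sum can concentrate. To control $\pi_v$ one also needs the opposite kind of estimate, since its normalizing constant $f_S(v)$ can be arbitrarily small.

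In this paper, we fix the margins and let the copula range over the MTP$_2$ class. We prove bounds on the modality and the tails of $\pi_v$ whose constants do not involve the copula. To our knowledge, no such bounds were available before. No quantitative bound on the copula density or on its derivatives is assumed, and the copula may be arbitrarily close to singular.

The main difficulty is that total positivity compares two points with their componentwise maximum and minimum, and both of these leave the hyperplane $\{S=v\}$. Moreover, the density of a partial sum can oscillate on arbitrarily fine scales, so two groups of losses might almost never add up to $v$. We exclude this by an induction on the dimension, which shows that the density of every partial sum is bounded below outside a small set of levels.

Section 2 fixes the notation, and section 3 recalls total positivity and introduces the paths along which we compare probabilities. The results are stated in section 4. Section 5 shows by examples what cannot be improved, and section 6 concludes. Appendix A contains the proofs for section 4.

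## 2. The conditional loss distribution

Let $d\ge2$, and let $X=(X_1,\dots,X_d)$ have margins $F_j$, marginal densities $f_j$ and copula density $c$. Its density is

$$f(x)=c(F_1(x_1),\dots,F_d(x_d))\,f_1(x_1)\cdots f_d(x_d)$$

on the interior $\mathcal X$ of its support, and we set $f=0$ elsewhere. We call $F_j(x_j)$ the $j$th *rank* of $x$, and write $U_j=F_j(X_j)$.

Put $\mathcal S_v=\{x\in\mathcal X:\sum_jx_j=v\}$; only levels with $\mathcal S_v\neq\emptyset$ are considered. With $x'=(x_1,\dots,x_{d-1})$, define

$$\sigma_v(A)=\int_{\mathbb R^{d-1}}(1_Af)\Big(x',\,v-\sum_{j<d}x_j\Big)\,dx',\qquad f_S(v)=\sigma_v(\mathbb R^d),\qquad \pi_v=\frac{\sigma_v}{f_S(v)}.$$

The vector $\mathrm{AC}$ of VaR contributions is the mean of $\pi_v$ at $v=\mathrm{VaR}_p(S)$. Distances are measured in the maximum norm $\|\cdot\|$, and $\mathcal B(x,r)$ denotes the open ball. Lebesgue measure is written $|\cdot|$.

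Let $Q(t)=\sum_jF_j^{-1}(t)$, and define $t_v$ by $Q(t_v)=v$. The *comonotonic allocation* $x^c\in\mathcal S_v$ is the point whose ranks all equal $t_v$. It depends only on the margins and $v$, and is also known as the quantile allocation (Dhaene et al. 2012).

## 3. Total positivity

### 3.1. A short review

A density is *MTP$_2$* if $f(x)f(y)\le f(x\vee y)f(x\wedge y)$ for all $x,y$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Let $\mathcal C_d$ be the class of copulas having a positive, continuous MTP$_2$ density on $(0,1)^d$. It contains the Archimedean copulas with completely monotone generators and their survival copulas (Müller and Scarsini 2005). It also contains the Gaussian copulas whose inverse correlation matrix has nonpositive off-diagonal entries.

We use the four functions theorem (Ahlswede and Daykin 1978; Karlin and Rinott 1980). It states that if nonnegative Borel functions on a product of intervals satisfy $g_1(x)g_2(y)\le g_3(x\vee y)g_4(x\wedge y)$ for all $x,y$, then $\int g_1\int g_2\le\int g_3\int g_4$.

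A set in an argument of a density will mean integration over that set. For an index set $H$, the function $f_H$ is obtained by integrating out the other coordinates. It may be infinite on a null set, and $f_{\{j\}}=f_j$ almost everywhere. The theorem has three standard consequences for an MTP$_2$ density $f$.

* **(T1)** Every $f_H$ is MTP$_2$. So is the restriction of $f$ to a product of intervals.
* **(T2)** If $x\vee y\in A_3$ and $x\wedge y\in A_4$ for all $x\in A_1$ and $y\in A_2$, then $\mathbb P(A_1)\mathbb P(A_2)\le\mathbb P(A_3)\mathbb P(A_4)$.
* **(T3)** If $y_H\le z_H$ and $G$ is an increasing set in the other coordinates, then $f(y_H,G)f_H(z_H)\le f(z_H,G)f_H(y_H)$.

### 3.2. Levelling paths

Fix $v$, and let $x\in\mathcal X$ have ranks $u_j$. Put

$$\lambda(x)=\min\Big\{\sum_j(x_j-x_j^c)_+,\ \sum_j(x^c_j-x_j)_+\Big\}.$$

If $\lambda(x)>0$, then for each $\lambda\in[0,\lambda(x)]$ there are unique $a\in[\min_ju_j,t_v]$ and $b\in[t_v,\max_ju_j]$ such that

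$$\sum_j\big(F_j^{-1}(u_j\wedge b)-x_j^c\big)_+=\sum_j\big(x_j^c-F_j^{-1}(u_j\vee a)\big)_+=\lambda .\tag{1}$$

Let $x(\lambda)$ be the point with ranks $(u_j\vee a)\wedge b$. We call $\lambda\mapsto x(\lambda)$ the *levelling path* of $x$. If $\lambda(x)=0$, the path is the single point $x^c$.

The path lies in $\mathcal S_v$, is 1-Lipschitz, and has $x(0)=x^c$. If $x\in\mathcal S_v$, its other end is $x$. Thus one travels from $x$ to $x^c$ by lowering the highest ranks and raising the lowest ones, with the total held fixed.

## 4. The main results

### 4.1. Assumptions and setup

**Assumption 1.**

1. The marginal densities are bounded, and the monetary unit is chosen so that $f_j\le1$.
2. Either every $f_j$ is positive and continuous on $[0,\infty)$ and zero elsewhere (*pure losses*), or every $f_j$ is positive and continuous on $\mathbb R$ (*profits and losses*).
3. The copula belongs to $\mathcal C_d$.

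This assumption is in force throughout the section. By Lemma A.2, it implies $0<f_S(v)\le1$. We fix $R>0$ and consider $|v|\le R$. The exponent $m$ below depends only on $d$. The positive constants $\varepsilon_0<1$, $\kappa$, $K$ and $r_0$ depend only on the margins and $R$. **None of them depends on the copula.**

### 4.2. Modality and tails

The first theorem says that the target is unimodal about $x^c$ up to polynomial factors.

**Theorem 4.1.** *There exist $m$ and $\varepsilon_0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) If $x\in\mathcal S_v$, $\|x\|\le R$, and $y$ is on the levelling path of $x$, then*

$$\pi_v(\mathcal B(y,2\varepsilon))\ge\varepsilon^m\,\pi_v(\mathcal B(x,\varepsilon^3)).$$

*(b) If Borel sets $A_1,A_2\subset\mathcal S_v$ are at distance at least $4\varepsilon$, then*

$$\pi_v\big(\mathcal S_v\setminus(A_1\cup A_2)\big)\ge\varepsilon^m\min_{i=1,2}\pi_v\big(A_i\cap[-R,R]^d\big).$$

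*(c) $\pi_v(\mathcal B(x^c,2\varepsilon))\ge\varepsilon^m$.*

For pure losses, $[-R,R]^d$ contains all of $\mathcal S_v$. Part (b) is then a three-set isoperimetric inequality of the kind known for log-concave measures (Lovász and Simonovits 1993), with a power of the distance in place of the distance.

The same argument bounds the normalizing constant from below.

**Theorem 4.2.** *There exist $m$ and $\varepsilon_0$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$f_S(v)\ge\varepsilon^m\,\mathbb P\Big(\min_jU_j<t_v-\varepsilon,\ \max_jU_j>t_v+\varepsilon\Big).\tag{2}$$

*Moreover, the levels $|v|\le R$ with $f_S(v)<\varepsilon^m$ form a set of measure at most $\varepsilon$.*

The probability in (2) can be arbitrarily small. It enters to the first power, however, and the unnormalized tails of the target are bounded by a multiple of the same probability. It therefore cancels.

**Theorem 4.3.** *For profits and losses, there exist $K$ and $r_0$ such that, for $r\ge r_0$ and every $j$,*

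$$\pi_v(x_j>r)\le K\,\sup_{x>r}f_j(x)\,\sum_{k\ne j}F_k\Big(\frac{v-r}{d-1}\Big).$$

*The corresponding bound for the lower tail follows by applying this to $-X$.*

### 4.3. VaR contributions and the MH estimator

**Corollary 4.4.** *Fix the margins and $p\in(0,1)$, and let $v=\mathrm{VaR}_p(S)$.*

*(a) For pure losses, each $\mathrm{AC}_j$ is bounded away from zero over $\mathcal C_d$.*

*(b) For profits and losses with $f_j(x)=O(|x|^{-\alpha-1})$ for all $j$ and some $\alpha>0$,*

$$\sup_{\mathcal C_d}\pi_v(\|x\|>r)=O(r^{-2\alpha-1}).$$

*Hence all moments of $\pi_v$ of order less than $2\alpha+1$ are bounded over $\mathcal C_d$.*

In particular, the VaR contributions exist and are bounded for every $\alpha>0$. The conditional variances are bounded as soon as $\alpha>1/2$, which includes Cauchy margins.

**Corollary 4.5.** *For pure losses, run the MH algorithm on $x'$ with proposal $\mathcal N(x',h^2I_{d-1})$, where $0<h\le1$. Suppose that from every state the probability of acceptance is at least $\rho>0$. Then the right spectral gap is at least $\kappa(\rho h)^m$. Each component of the stationary MH estimator of $\mathrm{AC}$ satisfies the central limit theorem with asymptotic variance at most $v^2\kappa^{-1}(\rho h)^{-m}$.*

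For comparison, the minorization constant in the appendix of Koike and Minami (2019) is proportional to the infimum of the proposal density over the simplex. For this proposal it is exponentially small in $h^{-2}$.

## 5. Examples

### 5.1. Limits of the guideline

**Example 1 (several modes).** For independent and identically distributed Pareto losses, the logarithm of the target density is strictly convex. Its supremum is approached at each of the $d$ vertices of the simplex. Literal unimodality therefore fails in $\mathcal C_d$.

**Example 2 (deep valleys).** Let $\xi:(0,1)\to(-1,1)$ be continuous and increasing with integral zero. Then

$$c_\xi(u)=\tfrac12\prod_j(1+\xi(u_j))+\tfrac12\prod_j(1-\xi(u_j))$$

is a copula density. It is MTP$_2$ because it is a margin of the MTP$_2$ function $\frac12\prod_j(1+w\xi(u_j))$, where $w=\pm1$. Take identical pure-loss margins and $t_v=1/2$, and let $\xi(u)\to\operatorname{sign}(u-1/2)$. Dominated convergence gives $f_S(v)\to0$, so the probability in (2) cannot be omitted.

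Next let $d$ be even, and take two independent groups of size $d/2$, each with copula density $c_\xi$. The limiting target has a bounded density. It gives mass $1/2$ to each of the two boxes in which one group is above the median and the other is below. After removing $\mathcal B(x^c,4\varepsilon)$, which has mass $O(\varepsilon^{d-1})$, these boxes are at distance at least $4\varepsilon$. Thus Theorem 4.1(b) requires $m\ge d-1$.

**Example 3 (heavy tails).** Take independent losses with $f_j(x)\asymp(1+|x|)^{-\alpha-1}$. The part of $\mathcal S_v$ where $x_1\in[r,2r]$ and $x_3,\dots,x_d\in[0,1]$ has mass of order $r^{-2\alpha-1}$. The exponent in Corollary 4.4(b) is therefore sharp.

Model (3) of Koike and Minami (2019) has three $t_4$ margins and a survival Clayton copula with parameter $1/2$. Its copula density is proportional to

$$\prod_j(1-u_j)^{-3/2}\Big\{\sum_j(1-u_j)^{-1/2}-2\Big\}^{-5}.$$

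Where $x_1,x_3\in[r,2r]$ on $\mathcal S_v$, this is of order $r^2$, the product of the marginal densities is of order $r^{-15}$, and the area is $r^2$. The region has mass of order $r^{-11}$. This target appears light-tailed in simulations, but it has no eleventh moment.

Positive correlations alone do not give the exponent $2\alpha+1$. For a multivariate $t_\nu$ distribution, the target is $t_{\nu+1}$ whatever the correlations are (Koike and Hofert 2021).

### 5.2. Conditional increasingness is not enough

A copula is *conditionally increasing* (CI) if each coordinate is stochastically increasing in every set of other coordinates. This is a standard weakening of MTP$_2$ (Müller and Scarsini 2001). It places essentially no restriction on the target.

**Proposition 5.1.** *Let the margins be as in Assumption 1 and smooth on the interiors of their supports. Let $v$ be $\mathrm{VaR}_p(S)$ under the Gaussian copula with all correlations $1/2$. For every smooth, compactly supported probability density $\varphi$ on $\mathcal S_v$, there are CI copulas with smooth positive densities for which $\mathrm{VaR}_p(S)=v$ and the targets converge to $\varphi$ in total variation. For margins as in Corollary 4.4, the VaR contributions converge to the mean of $\varphi$.*

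*Proof.* Let $f$ be the joint density under the Gaussian copula. Fix a smooth function $\chi$ with compact support in $\mathcal X$ and $0\le\chi<1$.

For any $\omega>0$ there is a smooth compactly supported $\psi$ on $\mathbb R$ such that

$$\psi^{(i)}(0)=0\quad(0\le i<d),\qquad\psi^{(d)}(0)=-1,\qquad-1\le\psi^{(d)}\le\omega .$$

To construct $\psi^{(d)}$, start with a narrow negative bump at zero. Cancel its moments of orders $0,\dots,d-1$ on each half-line by adding small multiples of fixed bumps supported in $1<|t|<2$. Then integrate $d$ times from zero.

Put $w=(\sum_jx_j-v)/\varepsilon$, $G=\varepsilon^d\chi f\,\psi(w)$ and $\tilde f=f+\partial_1\cdots\partial_dG$. On the support of $\chi$,

$$\tilde f=f\,(1+\chi\psi^{(d)}(w))+O(\varepsilon),$$

so $\tilde f$ is positive for small $\varepsilon$. All its proper margins are those of $f$. Derivatives of $G$ of order less than $d$ vanish on $\mathcal S_v$, so integration in $x_d$ shows that $\mathbb P(S\le v)$ is unchanged. On $\mathcal S_v$ we have $\tilde f=(1-\chi)f$ exactly.

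Only the full conditional distributions remain to be checked for CI. For $j\neq k$, on the support of $\chi$,

$$\partial_j\tilde F(x_k\mid x_{-k})=\partial_jF(x_k\mid x_{-k})+\frac{\chi f\,\psi^{(d)}(w)}{f_{-k}}+O(\varepsilon).$$

The first term is negative and bounded away from zero there. Choosing $\omega$ small, and then $\varepsilon$ small, makes the sum negative. Hence $\tilde f$ is CI.

Finally, choose $\beta>0$ with $\beta\varphi\le f$ on $\mathcal S_v$, and smooth compactly supported cutoffs $0\le\zeta_n\uparrow1$ on $\mathcal S_v$. Let $\chi$ extend $(1-1/n)\zeta_n(1-\beta\varphi/f)$. Then $(1-\chi)f\to\beta\varphi$ on $\mathcal S_v$, dominated by $f$. Dominated convergence gives both claims, since Corollary 4.4 makes $\|x\|f$ integrable on $\mathcal S_v$. ∎

Thus the VaR contributions under CI copulas are dense in $\mathcal S_v$, and Theorems 4.1 and 4.3 and Corollary 4.4 all fail for this class.

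### 5.3. Guidelines and limitations

For pure losses with an MTP$_2$ copula, Corollary 4.5 supports the use of a random walk proposal. A chain whose acceptance probability is bounded below everywhere cannot face a bottleneck that is more than polynomially narrow. The corollary concerns the least acceptance probability, not the average observed along a run.

For heavy-tailed profits and losses, one should expect a polynomial tail as in Example 3. A Gaussian random walk chain is then not geometrically ergodic (Jarner and Tweedie 2003).

Our constants are not practical error bounds. The proof gives $m=O(8^d)$, and the other constants deteriorate as the level grows.

## 6. Concluding remarks

Total positivity and the margins together control the distribution of the losses given their total. Its mass is connected to the comonotonic allocation along levelling paths, and marginal tails of index $\alpha$ give conditional tails of index at least $2\alpha+1$. Conditional increasingness gives no uniform control.

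Two questions remain open. One is the true growth of $m$, which lies between linear and exponential in $d$. The other is the exact range of the VaR contributions over $\mathcal C_d$.

## Appendix A: Proofs

Call the margins *$\ell$-regular* if each $f_j$ is continuous with values in $[1/\ell,1]$ on a bounded open interval and is zero elsewhere. The lemmas of section A.1 hold both for such margins and for those of Assumption 1. Sections A.2 and A.3 treat $\ell$-regular margins, and section A.4 removes this restriction. The copula is always in $\mathcal C_d$.

### A.1. Preliminary inequalities

For an index set $V$ of size $k$ and an interval $I\subset(0,1)$, define

$$s_V(t)=\mathbb P\Big(\min_{j\in V}U_j<t<\max_{j\in V}U_j\Big),\qquad\tau_V(I)=\frac{\mathbb P(U_V\in I^k)}{|I|}.$$

Since the ranks are uniform, $s_V$ is $k$-Lipschitz on $\mathbb R$. For $k\ge2$ it is positive exactly on $(0,1)$.

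**Lemma A.1.** *Let $a<b$.*

*(i) For $i,j\in V$, we have $\mathbb P(U_i>b,\,U_j<a)\le s_V(a)s_V(b)/(b-a)$.*

*(ii) If a probability measure $\nu$ on $(0,1)^k$ has an MTP$_2$ density and $\nu(u_i\ge a,\,u_j\le b)\ge\beta$ for all $i,j$, then $\nu([a,b]^k)\ge\beta^{k^2}$. In particular, $\mathbb P(U_V\in I^k)\ge|I|^{k^2}$.*

*Proof.* For $0\le a<b\le1$, uniformity gives

$$\mathbb P(U_i>a,\,U_j<b)\ge b-a.\tag{3}$$

In (i) we may assume $0<a<b<1$ and $i\ne j$. Apply (T2) to $\{u_i>b,u_j<a\}$ and $\{u_i>a,u_j<b\}$. The maxima lie in $\{u_j<b<u_i\}$ and the minima in $\{u_j<a<u_i\}$, which proves (i).

For (ii), fix $j$ and apply (T2) repeatedly, taking maxima over $i$. This gives $\nu(\min_iu_i\ge a,\,u_j\le b)\ge\beta^k$. Taking minima over $j$ gives the claim, and the special case follows from (3). ∎

The next lemma adapts the quantile argument of Goldys and Nendel (2026) to a box and a prescribed level.

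**Lemma A.2.** *For a product $D\subset\mathcal X$ of open intervals and any $j$,*

$$\sigma_v(D)\le\operatorname*{ess\,sup}_{x_j\in D_j}f(x_j,D_{-j}).$$

*Proof.* Condition on $X\in D$. By (T1) and (T3), $S-X_j$ is stochastically increasing in $X_j$. Hence $S$ has the law of $X_j+\Gamma(X_j,W)$, where $W$ is an independent uniform variable and the conditional quantile $\Gamma$ is nondecreasing in its first argument.

Given $W$, the values of $X_j$ that put this sum in $(v,v+w]$ form a set of diameter at most $w$. Therefore $w^{-1}\int_v^{v+w}\sigma_r(D)\,dr$ is at most the stated supremum. Since $1_Df$ is lower semicontinuous, so is $r\mapsto\sigma_r(D)$ by Fatou's lemma. Let $w\downarrow0$. ∎

We also need a lower bound on the density by a product of two of its margins. The letters $H$, $M$, $L$ stand for high, middle and low coordinates.

**Lemma A.3.** *Partition $V$ into $H,M,L$, with $H$ and $L$ nonempty. Let $z$ be a point, and let $I,I'\subset(0,1)$ be intervals of positive length such that*

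* *$I$ lies weakly below the ranks of $z_H$ and weakly above those of $(z_M,z_L)$;*
* *$I'$ lies weakly below the ranks of $(z_H,z_M)$ and weakly above those of $z_L$.*

*If $A_H\subset\{x_H\ge z_H\}$ and $A_L\subset\{x_L\le z_L\}$ have positive probability, then*

$$f_V(z)\ge\tau_V(I)\,\tau_V(I')\,\frac{f_V(A_H,z_M,A_L)}{\mathbb P(X_H\in A_H)\,\mathbb P(X_L\in A_L)}\,f_H(z_H)f_L(z_L).$$

*Proof.* Write $f$ for $f_V$. Let $G=\{(y_M,y_L)\ge(z_M,z_L)\}$ and $G'=\{(w_H,w_M)\le(z_H,z_M)\}$. For $x_H\in A_H$, $x_L\in A_L$, $y\in G$ and $w\in G'$, total positivity gives

$$\begin{aligned}f(x_H,z_M,x_L)\,f(z_H,y_M,y_L)&\le f(x_H,y_M,y_L)\,f(z_H,z_M,x_L),\\ f(z_H,z_M,x_L)\,f(w_H,w_M,z_L)&\le f(z)\,f(w_H,w_M,x_L).\end{aligned}$$

Combining these inequalities and integrating yields

$$f(A_H,z_M,A_L)\,f(z_H,G)\,f(G',z_L)\le f(z)\,\mathbb P(X_H\in A_H)\,\mathbb P(X_L\in A_L).$$

Now integrate (T3) over the points $y_H$ whose ranks all lie in $I$. This gives $\mathbb P(U_V\in I^k)f_H(z_H)\le f(z_H,G)\,|I|$. By symmetry, $f(G',z_L)\ge\tau_V(I')f_L(z_L)$, and the claim follows. ∎

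The last lemma will show that $s_V$ rarely grows linearly over a long range.

**Lemma A.4.** *Let $s\ge0$ be continuous on $\mathbb R$ and positive exactly on $(0,1)$. For $N,\beta>0$, the set*

$$T=\{t\in(0,1):s(r)>\beta(r-t)\text{ for all }r\in[t,t+Ns(t)]\}$$

*has measure at most $3/(N\beta)$.*

*Proof.* Each $t\in T$ satisfies $t+Ns(t)<1$. Put $T_r=\{t\in T:Ns(t)/2\le r-t\le Ns(t)\}$. If $t<t'$ both lie in $T_r$, then

$$\beta(t'-t)<s(t')\le2(r-t')/N.$$

Thus $\log\frac{r-t}{r-t'}\le2/(N\beta)$. By Tonelli's theorem,

$$|T|\log2=\int_0^1\int_{T_r}\frac{dt}{r-t}\,dr\le\frac2{N\beta}.\qquad∎$$

### A.2. A lower bound at most levels

Assume that the margins are $\ell$-regular, and put

$$\Lambda=d\ell,\qquad\delta_0=(100\cdot2^d\Lambda^2)^{-1},\qquad Q_V=\sum_{j\in V}F_j^{-1}.$$

Then $1\le Q_V'\le\Lambda$. Define $\sigma^V_w$ from $f_V$ as $\sigma_w$ was defined from $f$, and let

$$\gamma_V^\delta(t)=\sigma^V_{Q_V(t)}\big(\text{all ranks are within }\delta s_V(t)\text{ of }t\big).$$

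For $V=\{j\}$ this means $\gamma^\delta_V(t)=f_{\{j\}}(F_j^{-1}(t))$.

We will use the following convolution bound twice. Let $H,L$ be disjoint and nonempty, fix $w$, and define $r^*$ by $Q_H(r)+Q_L(r^*)=w$. The map $r\mapsto r^*$ has slope between $-\Lambda$ and $-1/\Lambda$. Suppose that, for every $r$ in a set $T$, the sets $Z_H$ and $Z_L$ contain the rank cubes that define $\gamma_H^{\delta'}(r)$ and $\gamma_L^{\delta'}(r^*)$. Integrating first over the points with a given value of $\sum_Hz_j$, and using $Q_H'\ge1$, gives

$$\int_{\{\sum_{H\cup L}z_j=w\}}1_{Z_H}f_H\,1_{Z_L}f_L\ \ge\ \int_T\gamma_H^{\delta'}(r)\,\gamma_L^{\delta'}(r^*)\,dr .\tag{4}$$

On the left, as in the definition of $\sigma_w$, the integral is over all coordinates but one.

**Proposition A.5.** *Let $m_1=1$ and $m_k=8m_{k-1}+16k^2+13$. If $V$ has size $k$ and $0<\delta\le\delta_0$, then*

$$\big|\{t\in(0,1):\gamma_V^\delta(t)<\delta^{m_k}\}\big|\le\delta .$$

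*Proof.* For $k=1$, we have $\gamma_V^\delta\ge1/\ell\ge\delta$ almost everywhere. Let $k\ge2$, and assume the result for smaller sets. All indices below belong to $V$.

*Step 1: good levels.* Let $E$ be the union, over nonempty proper subsets $H$ of $V$, of the sets $\{\gamma_H^{\delta^4}<\delta^{4m_{k-1}}\}$. Then $|E|\le2^k\delta^4$. Call $t\in(0,1)$ good if both of the following hold:

* $|E\cap[t-r,t+r]|\le2r\delta^2$ for every $r>0$;
* there are $t_-<t<t_+$ with $|t_\pm-t|\le\delta^{-5}s_V(t)$ and $s_V(t_\pm)\le\delta^3|t_\pm-t|$.

By the Hardy–Littlewood maximal inequality, the first condition fails on a set of measure at most $3\cdot2^k\delta^2$. By Lemma A.4 and its mirror image, the second fails on a set of measure at most $6\delta^2$. The total is at most $\delta$, so it suffices to bound $\gamma_V^\delta(t)$ for good $t$.

Fix a good $t$, and write $s=s_V(t)$, $g=\delta s$ and $J=[t_-,t_+]$. The Lipschitz property gives $[t-g,t+g]\subset(0,1)$, with $s_V\le2s$ on this interval. It also gives $|t_\pm-t|\ge s/(k+1)\ge2g$. Lemma A.1(i) now yields, for all $i,j$,

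$$\mathbb P(U_j\le t+g,\,U_i>t_+)\le4\delta^3s,\qquad\mathbb P(U_j\ge t-g,\,U_i<t_-)\le4\delta^3s.\tag{5}$$

*Step 2: a small cube on the diagonal.* Let $I=[t-\delta g,t+\delta g]$, so that $|I|=2\delta^2s$. Fix an index $n$. By (3) and (5),

$$\mathbb P(U_i\ge t-\delta g,\ U_j\le t+\delta g,\ U_n\in J)\ge2\delta^2s-8\delta^3s\ge\delta^2s.$$

Also, $|I|\le\mathbb P(U_n\in J)\le2\delta^{-5}s$. Apply Lemma A.1(ii), with $\beta=\delta^8$, to the law of $U_V$ given $U_n\in J$. We obtain

$$\tau_V(I)\ge\delta^{8k^2}.$$

*Step 3: splitting the coordinates.* Consider the event that the ranks lie on both sides of $t$, all belong to $J$, and all avoid $[t-g,t+g]$. By (5), its probability is at least $s-2kg-8k^2\delta^3s\ge s/2$.

Hence there is a partition of $V$ into nonempty sets $H,L$ such that

$$\mathbb P(X_H\in A_H,\,X_L\in A_L)\ge2^{-k-1}s\ge\delta s,$$

where $A_H$ requires all ranks to be in $(t+g,t_+]$, and $A_L$ requires them to be in $[t_-,t-g)$. Each of these two sets has probability at most $\delta^{-5}s$.

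Let $Z_H$ be the set of $z_H$ with all ranks in $[t+\delta g,t+g]$, and $Z_L$ the set of $z_L$ with all ranks in $[t-g,t-\delta g]$. Lemma A.3, with $M=\emptyset$ and $I'=I$, gives

$$f_V(z)\ge\delta^{16k^2+11}s^{-1}f_H(z_H)f_L(z_L)\qquad\text{on }Z_H\times Z_L.\tag{6}$$

*Step 4: convolution.* Take $w=Q_V(t)$ and $\delta'=\delta^4$ in (4). For $r-t\in[g/(4\Lambda),g/(2\Lambda)]$, we have $t-r^*\in[g/(4\Lambda^2),g/2]$. Since $s_H,s_L\le s_V$, the cubes at $r$ and $r^*$ have radius at most $2\delta^3g$. They therefore lie in $Z_H$ and $Z_L$.

Among these $r$, those with $r\in E$ or $r^*\in E$ have measure at most $2(1+\Lambda)\delta^2g\le g/(8\Lambda)$. The others form a set $T$ of measure at least $g/(8\Lambda)\ge\delta^2s$. By (4) and (6),

$$\gamma_V^\delta(t)\ge\delta^{16k^2+11}s^{-1}\cdot\delta^{8m_{k-1}}\cdot\delta^2s=\delta^{m_k}.\qquad∎$$

### A.3. Comparison along a levelling path

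One more convolution turns the bound at most levels into a bound at every level.

**Proposition A.6.** *Let the margins be $\ell$-regular and $0<\delta\le\delta_0$. Let $x\in\mathcal X$ satisfy $\lambda(x)\ge\delta$, and let $D$ be the set of points of $\mathcal X$ whose ranks differ from those of $x$ by less than $\delta^3$. For every $y$ on the levelling path of $x$,*

$$\sigma_v(\mathcal B(y,2\delta))\ge\delta^{m_d}\max\{\mathbb P(X\in D),\ \sigma_v(D)\}.$$

*Proof.* Write $y=x(\lambda)$ and $g=\delta^2$, and let $u$ be the ranks of $x$. The parameters $\lambda'\in[0,\lambda(x)]$ within $\delta$ of $\lambda$ form an interval of length at least $\delta$. By (1), those for which $a$ or $b$ is within $3g$ of one of $u_1,\dots,u_d,t_v$ have measure at most $12(d+1)\Lambda g<\delta$. Fix a $\lambda'$ for which this does not happen, with its levels $a,b$.

Let $H=\{j:u_j>b\}$ and $L=\{j:u_j<a\}$, which are nonempty, and let $M$ contain the remaining indices. We have $3g<a$, $a+6g<b$ and $b<1-3g$. On $D$, the ranks in $H$ exceed $b+2g$, those in $M$ lie in $(a+2g,b-2g)$, and those in $L$ are below $a-2g$.

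Let $A_H$ require all ranks to be at least $b+g$, and let $A_L$ require them to be at most $a-g$. Put $A=A_H\times D_M\times A_L$, which contains $D$.

*Upper bound.* Fix $j\in H$ and $I_0=[b+g,b+2g]$. The minimum of a point of $D$ and a point with all ranks in $I_0$ lies in $A$. Their maximum keeps the $j$th coordinate of the first point. Apply the four functions theorem in the other $d-1$ coordinates, and integrate over the $j$th coordinate of the second point. This gives

$$f(z_j,D_{-j})\,\mathbb P(U\in I_0^d)\le f_{\{j\}}(z_j)\,\mathbb P(X\in A),\qquad z_j\in D_j.$$

By Lemmas A.1(ii) and A.2,

$$\max\{\mathbb P(X\in D),\ \sigma_v(D)\}\le g^{-d^2}\,\mathbb P(X\in A).\tag{7}$$

*Lower bound.* Let $Z_H$ require all ranks to be in $[b-g,b+g]$, and let $Z_L$ require them to be in $[a-g,a+g]$. The ranks of a point of $Z=Z_H\times D_M\times Z_L$ are within $g$ of those of $x(\lambda')$. Since $\ell g<\delta$, we have $Z\subset\mathcal B(y,2\delta)$.

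Apply Lemma A.3 with $I=[b-2g,b-g]$ and $I'=[a+g,a+2g]$. Together with Lemma A.1(ii), it gives

$$f(z)\ge g^{2d^2}f(A_H,z_M,A_L)\,f_H(z_H)f_L(z_L),\qquad z\in Z.$$

Fix $z_M\in D_M$, and take $w=v-\sum_Mz_j$ and $\delta'=\delta^4$ in (4). Since $x(\lambda')\in\mathcal S_v$, we have $|w-Q_H(b)-Q_L(a)|\le\Lambda\delta^3\le g/4$. Thus $|r-b|\le g/(4\Lambda)$ implies $|r^*-a|\le g/2$, and the cubes at $r$ and $r^*$ lie in $Z_H$ and $Z_L$.

By Proposition A.5, both factors on the right of (4) are at least $\delta^{4m_{d-1}}$, except for a set of $r$ of measure at most $(1+\Lambda)\delta^4\le g/(4\Lambda)$. The right side of (4) is therefore at least $\delta^{8m_{d-1}}g/(4\Lambda)\ge\delta^{8m_{d-1}+3}$. Integrating over $z_M$, if $M$ is nonempty, we obtain

$$\sigma_v(Z)\ge\delta^{4d^2+8m_{d-1}+3}\,\mathbb P(X\in A).$$

Combine this with (7), and note that $6d^2+8m_{d-1}+3\le m_d$. ∎

### A.4. Proofs of the theorems

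We first reduce Assumption 1 to regular margins. Each coordinate of $x(\lambda)$ lies between those of $x$ and $x^c$. Hence, for $|v|\le R$ and $\|x\|\le R$, the points $x$, $x^c$ and the levelling path lie in a cube $[-R',R']^d$ that depends only on the margins and $R$.

Keep each $f_j$ on $[-R'-1,R'+1]$. Replace each tail outside this interval by a constant continuation having the same mass, and keep the copula. The new margins are $\ell$-regular, with $\ell$ depending only on the original margins and $R$. On $[-R'-1,R'+1]^d$, the ranks and the joint density are unchanged, and so are $\sigma_v$ and the paths. We take $\varepsilon_0\le\delta_0$ for this $\ell$, and decrease $\varepsilon_0$ or increase $m$ when needed.

*Proof of Theorem 4.2.* Work in the modified model, which has the same law of $U$. Partition $(0,1)^d$ into at most $\varepsilon^{-4d}$ cells of diameter less than $\varepsilon^3$. If a cell meets the event in (2), choose a point $x$ whose rank vector lies in the intersection. Since $f_j\le1$, we have $\lambda(x)\ge\varepsilon$.

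Proposition A.6 with $y=x^c$ bounds the probability of the cell by $\varepsilon^{-m_d}\sigma_v(\mathcal B(x^c,2\varepsilon))$. This last mass is the same in both models and is at most the original $f_S(v)$. Summing over the cells proves (2).

For the second claim, use Proposition A.5 with $\delta=\varepsilon^2$ and $V=\{1,\dots,d\}$. We have $f_S(v)\ge\gamma_V^\delta(t_v)$. The exceptional levels have measure at most $\Lambda\varepsilon^2\le\varepsilon$. ∎

*Proof of Theorem 4.3.* Choose $\eta\le\min\{\varepsilon_0,1/4\}$ such that $2\eta\le t_v\le1-2\eta$ for all $|v|\le R$. Let $j\ne k$, and let $A_1\subset(1-\eta/2,1)$ and $A_2\subset(0,\eta/2)$ be Borel sets of positive measure.

Apply Lemma A.3 to the pair $(U_j,U_k)$ with $I=I'=[\eta,1-\eta]$. By Lemma A.1(ii), $\tau(I)\ge1/8$. Integrating over $z\in(1-\eta,1-\eta/2)\times(\eta/2,\eta)$ and then using (2), we get

$$\frac{\mathbb P(U_j\in A_1,U_k\in A_2)}{|A_1||A_2|}\le\frac{256}{\eta^2}\,\mathbb P(U_j>1-\eta,\,U_k<\eta)\le Kf_S(v),$$

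where $K=256\eta^{-m-2}$.

Put $r'=(v-r)/(d-1)$. Choose $r_0$ so that $r\ge r_0$ implies $F_j(r)>1-\eta/2$ and $F_k(r')<\eta/2$ for all $j,k$ and $|v|\le R$. For the box $D=\{x_j>r,\,x_k<r'\}$, the last display gives

$$f(x_j,D_{-j})\le Kf_S(v)\,f_j(x_j)\,F_k(r')\qquad\text{for almost every }x_j>r.$$

By Lemma A.2, $\pi_v(D)\le K\sup_{x>r}f_j(x)\,F_k(r')$. Every point of $\mathcal S_v$ with $x_j>r$ has $x_k<r'$ for some $k\neq j$, so summing over $k$ completes the proof. ∎

*Proof of Theorem 4.1.* (a) If $\lambda(x)<\varepsilon$, then $\mathcal B(x,\varepsilon^3)\subset\mathcal B(y,2\varepsilon)$. Otherwise apply Proposition A.6 with $\delta=\varepsilon$. The set $D$ there contains $\mathcal B(x,\varepsilon^3)\cap\mathcal X$ because $f_j\le1$.

(b) One of the two sets, say $A_1$, is at distance at least $2\varepsilon$ from $x^c$. We may assume that $A_1\cap[-R,R]^d$ has positive mass. Partition $[-R,R]^d$ into at most $\varepsilon^{-4d}$ cells of diameter less than $\varepsilon^3$. Then some $x\in A_1\cap[-R,R]^d$ satisfies

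$$\pi_v(\mathcal B(x,\varepsilon^3))\ge\varepsilon^{4d}\,\pi_v(A_1\cap[-R,R]^d).$$

By continuity, the levelling path of $x$ contains a point $y$ at distance exactly $2\varepsilon$ from $A_1$. The ball $\mathcal B(y,2\varepsilon)$ misses both $A_1$ and $A_2$, so (a) gives the claim.

(c) After enlarging the cube, we may assume that it has $\pi_v$-mass at least $1/2$ for every copula. This is immediate for pure losses and follows from Theorem 4.3 for profits and losses. Partition the cube as in (b), and apply (a) with $y=x^c$ to a point in a cell of largest mass. ∎

### A.5. Proofs of the corollaries

*Proof of Corollary 4.4.* If $S\le v$, then some $U_j\le t_v$. If $S>v$, then some $U_j>t_v$. For $v=\mathrm{VaR}_p(S)$ it follows that

$$p/d\le t_v\le1-(1-p)/d$$

for every copula, so a single $R$ serves for all of $\mathcal C_d$.

For pure losses, $x_j^c\ge F_j^{-1}(p/d)>0$, and (a) follows from Theorem 4.1(c) with a fixed small $\varepsilon$. For (b), the two factors in Theorem 4.3 are $O(r^{-\alpha-1})$ and $O(r^{-\alpha})$, and the same holds for the lower tails. ∎

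*Proof of Corollary 4.5.* We follow the standard conductance argument, in the form used by Andrieu et al. (2024). Let $P$ be the MH kernel, $q$ the proposal density and $\pi$ the target density. If $\pi(x)\le\pi(y)$, then both $P(x,\cdot)$ and $P(y,\cdot)$ dominate the measure with density

$$\min\{q(x,z),q(y,z)\}\,\min\{1,\pi(z)/\pi(y)\}.$$

The two proposals differ by at most $\|x'-y'\|_2/(2h)$ in total variation. Hence this measure has mass at least $\rho/2$ whenever $\|x'-y'\|_2\le\rho h$.

Let $\pi_v(A)\le1/2$, and put

$$A_1=\{x\in A:P(x,A^c)<\rho/4\},\qquad A_2=\{x\in A^c:P(x,A)<\rho/4\}.$$

By the preceding bound, these sets are at distance at least $\rho h/\sqrt d$. Let $A_3$ be the rest of $\mathcal S_v$, and let $\varepsilon=\varepsilon_0\rho h/(4\sqrt d)$.

If $\pi_v(A_i)<\pi_v(A)/2$ for $i=1$ or $i=2$, then $\pi_v(A_3)\ge\pi_v(A)/2$. Otherwise, Theorem 4.1(b) gives $\pi_v(A_3)\ge\varepsilon^m\pi_v(A)/2$. In both cases, reversibility yields

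$$\int_AP(x,A^c)\,\pi_v(dx)\ge\frac\rho8\,\pi_v(A_3)\ge\frac{\rho\,\varepsilon^m}{16}\,\pi_v(A).$$

The right spectral gap of a reversible kernel is at least half the square of its conductance (Lawler and Sokal 1988). This proves the first claim, after increasing $m$.

For a stationary reversible chain with positive right gap, every square-integrable function satisfies the central limit theorem, with asymptotic variance at most twice its variance divided by the gap (Kipnis and Varadhan 1986). Each coordinate lies in $[0,v]$ and so has variance at most $v^2/4$. This proves the second claim. ∎
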